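# Differentially Private Compliance Queries for All but a Bounded Number of Records in Subsampled Crowdsourced Databases

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourced detector of net neutrality violations can be sanitized without noise. It samples its records once at rate β, suppresses small clusters, and tells users only whether a measurement lies near the mean of its cluster. The analysis of Abba Legnazzi, Rottondi and Verticale assumes i.i.d. outcomes and gives a parameter ε that grows with the cluster size.**

**We remove the data model. Let δ ≤ ε ≤ β ≤ 1/2. For arbitrary real outcomes, all but**

$$O\!\left(\frac{\beta\,\ln(1/\delta)\,\big(Q+\ln(1/\delta)\big)}{\epsilon^2\,\ln(2\beta/\epsilon)}\right)$$

**records of each cluster are (ε, δ)-differentially private against every adversary who knows the database, but not the sample, and asks Q adaptive queries. This count does not depend on the cluster size. When δ is at most ε⁴ and below an absolute constant, the count is optimal up to a factor O(ln ln(1/δ)). It is optimal up to a constant if, in addition, ε ≤ β/ln(1/δ).**

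**For i.i.d. outcomes hidden from the adversary, we also determine the best guarantee that holds for all densities and any number of queries.**

***Index Terms*—Differential Privacy; Network Neutrality; Subsampling; Subset Sums**

## I. Introduction

A user who suspects that an Internet provider is slowing down a service needs to compare her throughput with that of similar users. Crowdsourced databases make the comparison possible, but their answers may reveal who contributed to them.

Abba Legnazzi, Rottondi and Verticale [1] proposed to sanitize such a database by sampling, generalization and suppression, and to answer each query with a single bit. Their Theorem 1 assumes that the outcomes in a cluster of size $N$ are independent draws from one density. It gives $\epsilon=\ln(N(1-\beta)+\mathcal K')$ for one query, where $\mathcal K'\ge0$ depends on the density, and both privacy parameters are multiplied by $Q$ for $Q$ queries. The bound weakens as the cluster grows. It also averages over the data, so it does not cover an adversary who knows the measurements.

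Without a data model, some records cannot be protected: an extreme outlier is noticed whenever it is sampled. The question is how many such records there can be. The outcomes may be distinct real numbers of very different sizes, and the adversary may choose arbitrarily precise queries for each target. Nevertheless, the number of unprotected records turns out to be bounded independently of the data and of $N$.

For the unmodified system, this paper provides:

1. A proof that, for $\delta\le\epsilon\le\beta\le1/2$, the number of unprotected records in any cluster is at most linear in $Q$ and quadratic in $\ln(1/\delta)$ (Theorem 1).
2. A construction showing that, for small $\delta\le\epsilon^4$, this count is optimal up to a factor $O(\ln\ln(1/\delta))$, and up to a constant when also $\epsilon\le\beta/\ln(1/\delta)$ (Theorem 2).
3. The exact distribution-free guarantee for unlimited queries in the i.i.d. model of [1] (Theorem 3).

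Section II reviews earlier work and Section III fixes the model. Section IV states the results and Section V compares numerical values. Section VI concludes, and the appendices contain the proofs.

## II. Related Work

The system studied here is that of [1], which also has a journal version [2]. Its sanitization comes from Li, Qardaji and Su [3], who showed that sampling followed by data-independent generalization and suppression is differentially private. Bharadwaj and Cormode [4] sharpened this analysis for histograms. Both release counts, so a record hides among records that the mechanism treats as identical. The results of Chaudhuri and Mishra [5] and of Gehrke et al. [6] likewise rely on a crowd of identical or indistinguishable records. Theorem 1 assumes no such crowd.

Amplification by subsampling [7] improves a mechanism that is already private. A compliance test is a deterministic function of the sample, so amplification alone gives only $\delta=\beta$.

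Noiseless privacy [8], [9] derives protection from the randomness of the data. Breutigam and Reischuk extend this approach to subsampling [10] and to composition [11]. These results depend on a distribution of the entries, whereas Theorem 1 uses only the sampling coins.

Guarantees for one record in one database are called per-instance differential privacy, after Wang [12]. We use this notion and count the records for which it fails. We know of no earlier bound on that count, for noise-free queries on a subsampled mean, that holds for all real data and is polylogarithmic in $1/\delta$.

Our proofs borrow several tools:

- the Fourier level sets of Halász [13];
- an inequality for lattice Gaussians of Regev and Stephens-Davidowitz [14];
- the use of entropy increments to bound total variation, as in [15];
- a variant of the extraction of Bernoulli parts behind Mineka's coupling (see [16]).

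Jain, Sah and Sawhney [17] study how concentration limits the number of subset sums. Their example with repeated, widely separated weights has the shape of our lower-bound construction. The binomial calculation in Theorem 3 is the one used in [3], [4].

## III. System Model

### A. Basic Mechanism

A record consists of a treatment variable (the provider), some confounders, and a real outcome such as throughput. A fixed generalization function assigns it to a cluster according to its confounders. A query names a cluster and a real value $q$.

### B. Database Construction and Sanitization

Each record of the database $X$ is kept independently with probability $\beta\in(0,1)$. The sample is secret, is drawn once, and serves all queries. A cluster with fewer than $k\ge1$ sampled records is suppressed, and queries to it are answered False. Otherwise the answer is False if $q$ is within $\sigma>0$ of the mean of the sampled outcomes in the cluster, and True if it is not.

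### C. Privacy Definition

Two random variables $U,U'$ are *$(\epsilon,\delta)$-close* if, for every event $A$,

$$\Pr[U\in A]\le e^\epsilon\Pr[U'\in A]+\delta\quad\text{and}\quad\Pr[U'\in A]\le e^\epsilon\Pr[U\in A]+\delta .$$

A *$Q$-query adversary* knows $X$ and a target record $r$. It submits at most $Q\ge1$ adaptive queries and outputs a bit. It may be randomized and has unlimited computing power.

The record $r$ is *$(\epsilon,\delta,Q)$-protected* in $X$ if, for every $Q$-query adversary, the outputs obtained when the system runs on $X$ and on $X\setminus r$ are $(\epsilon,\delta)$-close. Otherwise it is *exposed*. In this definition $X$ is fixed, and probabilities refer only to the sample and to the adversary's coins.

Throughout, we write

$$\ell=\ln(1/\delta),\qquad u=\beta/\epsilon .$$

## IV. Privacy Evaluation

### A. General Case

We first make no assumption on the outcomes.

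**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le\epsilon\le\beta\le1/2$, and let $k,\sigma,Q$ be arbitrary. In every cluster of every database, the number of records that are not $(\epsilon,\delta,Q)$-protected is at most*

$$C\,\frac{\beta}{\epsilon^2}\cdot\frac{\ell\,(Q+\ell)}{\ln(2u)}.\tag{1}$$

The exceptional set is the same for all adversaries. For $\epsilon>\beta\ge\delta$, the theorem can be applied with $\epsilon=\beta$.

In a cluster of size $N$, it follows that all but a fraction $\alpha$ of the records are protected with

$$\epsilon=C''\sqrt{\frac{\beta\,\ell\,(Q+\ell)}{\alpha N}}$$

for an absolute constant $C''$, whenever this value lies in $[\delta,\beta]$. Thus $\epsilon$ decreases with $N$, and $Q$ enters under a square root although all queries share one sample.

The proof is in Appendix A. It shows that every sufficiently large set of records contains a protected one. We round the outcomes at a scale too fine for $Q$ queries to resolve, yet coarse enough that the sampled sum has small entropy. Small entropy forces the sum over a block of records to be almost invariant under translation by a typical outcome. Many disjoint blocks then supply independent noise in the direction of that outcome.

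The next theorem shows that the bound is nearly exact.

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\epsilon\le\beta\le1/2$ and $0<\delta\le\min(\epsilon^4,\delta_0)$, and let $k,\sigma,Q$ be arbitrary. For every sufficiently large $N$, there is a cluster of size $N$ in which the number of exposed records is at least*

$$c\,\frac{\beta}{\epsilon^2}\cdot\frac{\ell\,(Q+\ell)}{\ln(u\ell)}.\tag{2}$$

The ratio of (1) to (2) is $O(1+\ln\ell/\ln(2u))$. It is always $O(\ln\ln(1/\delta))$, and it is $O(1)$ when $u\ge\ell$. In particular, even a single query can expose a number of records that is nearly quadratic in $\ln(1/\delta)$.

### B. Independent Outcomes

We now adopt the model in the proof of [1, Theorem 1]. The $N$ outcomes of the cluster, including that of the target, are i.i.d. with a density $f$. The adversary knows $f$ but not the outcomes, and probabilities also average over them.

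Let $Y\sim\mathrm{Bin}(N,\beta)$ and $Z\sim\mathrm{Bin}(N-1,\beta)$. Let $\delta_k(\epsilon)$ be the least $\delta$ for which $Y\mathbf 1_{Y\ge k}$ and $Z\mathbf 1_{Z\ge k}$ are $(\epsilon,\delta)$-close.

**Theorem 3.** *In this model, the system is $(\epsilon,\delta_k(\epsilon))$-differentially private for every $\epsilon\ge0$, every $f$ and any number of adaptive queries. No smaller $\delta$ is valid for all $f$ and all $Q$. Moreover:*

*(i) For $0<\delta<1$, we have $\delta_k(-\ln(1-a))\le\delta$ whenever*

$$a:=\sqrt{\frac{2\beta\ell}{(1-\beta)N}}+\frac{2\ell/3+1}{(1-\beta)N}<1 .$$

*(ii) If $\beta\le1/2$ and $N\ge\max(4,k)$, then*

$$\delta_k\big(\ln(N(1-\beta))\big)\le\beta^N\le\Pr[Y\ge k]\Pr[Z<k]+\Pr[Y<k]\Pr[Z\ge k].$$

The last expression is the single-query $\delta$ of [1]. Under the conditions of (ii), both single-query parameters of [1] therefore hold for unlimited queries. By (i), for fixed $\beta$ and $\delta$, one can take $\epsilon=O(N^{-1/2})$.

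## V. Numerical Assessment

Table I evaluates Theorem 3(i) for $\beta=0.1$ and $\delta=10^{-6}$, rounding upward. It also lists the value $\ln(N(1-\beta))$ from [1], whose accompanying $\delta$ depends on $k$ and $N$. The system is unchanged, so its precision and recall are unchanged too.

**TABLE I. Privacy parameter ε for i.i.d. outcomes**

| $N$ | [1], one query | Theorem 3, any number of queries |
|---|---|---|
| $10^2$ | 4.50 | 0.341 |
| $10^3$ | 6.80 | 0.070 |
| $10^4$ | 9.10 | 0.019 |
| $10^5$ | 11.41 | 0.0057 |

We do not tabulate Theorem 1. The constant given by its proof is very large, so the theorem describes an order of growth and does not give parameters for small clusters.

## VI. Conclusion

With a secret sample and $\delta\le\epsilon\le\beta\le1/2$, noise-free compliance tests leave only a bounded number of records exposed in each cluster, whatever the data. For small $\delta\le\epsilon^4$, we determined the worst-case number up to a constant when $\epsilon\le\beta/\ln(1/\delta)$, and up to $O(\ln\ln(1/\delta))$ otherwise.

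We have not closed this last gap. The proof also gives no efficient procedure for identifying the exposed records.

## Appendix A. Proof of Theorem 1

Let $\xi_i$ be independent Bernoulli($\beta$) variables and let $\zeta_i$ be independent fair bits. We write $H$ for Shannon entropy in nats, $d_{\rm TV}$ for total variation distance, and $[K]=\{1,\dots,K\}$. Integrals in $\theta$ use the uniform probability measure on $[0,2\pi]$.

### 1) Entropy of a concentrated sum

Given integers $w_1,\dots,w_K$ and $I\subseteq[K]$, put

$$W_I=\sum_{i\in I}\xi_iw_i,\qquad T_I=\sum_{i\in I}\zeta_iw_i,\qquad W=W_{[K]} .$$

Let $D\subseteq[K]$ contain each index independently with probability $2\beta$. Then $W_I$ has the law of $T_{D\cap I}$. In expressions such as $\mathbb E_DH(T_D)$, the entropy is computed with $D$ fixed.

**Lemma 1.** *Let $\beta\le1/2$ and $L\ge1$. If $W$ has an atom of mass at least $e^{-L}$, then $\mathbb E_DH(T_D)\le96L$.*

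*Proof.* Let $g,g_1,g_2,\dots$ be i.i.d. integers with $\Pr[g=j]\propto8^{-j^2}$. Then $\Pr[|g|=1]\ge1/6$ and $\mathbb Eg^2\le1/4$. Since $1-\cos j\theta\le j^2(1-\cos\theta)$, the function $\varphi(\theta)=\mathbb E\cos g\theta$ satisfies

$$\tfrac16(1-\cos\theta)\le1-\varphi(\theta)\le\tfrac14(1-\cos\theta).\tag{3}$$

Fix $I$, and let $p=p_I$ be the mass function of $\sum_{i\in I}g_iw_i$. It is symmetric and positive on the group generated by these weights. On that group put $F(z)=\ln(p(0)/p(z))$.

We first show that

$$F(z+z')+F(z-z')\le2F(z)+2F(z').\tag{4}$$

This is the inequality of [14], whose short proof we recall. Let $\Omega=\sum_{v\in\mathbb Z^I}8^{-|v|^2}$. For $c\in\{0,1\}^I$ put

$$q_c(z)=\Omega^{-1}\sum_{v\equiv c\ (\mathrm{mod}\ 2),\ \langle v,w\rangle=z}8^{-|v|^2/2}.$$

The map $(v,v')\mapsto(v+v',v-v')$ is a bijection from $\mathbb Z^I\times\mathbb Z^I$ onto the pairs congruent modulo 2, and it doubles the total squared norm. Hence

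$$p(z)p(z')=\sum_cq_c(z+z')\,q_c(z-z').$$

Taking $z'=0$ gives $\sum_cq_c(z)^2=p(z)p(0)$. Cauchy–Schwarz now yields $p(z)^2p(z')^2\le p(0)^2p(z+z')p(z-z')$, which is (4).

Let $T'=\sum_{i\in I}(2\zeta_i-1)w_i$. Averaging (4) over one sign at a time gives $\mathbb EF(T')\le\sum_{i\in I}F(w_i)$. By Gibbs' inequality,

$$H(T_I)=H(T')\le\mathbb E\ln\frac1{p(T')}\le\ln\frac1{p(0)}+\sum_{i\in I}F(w_i).\tag{5}$$

Put $\Phi(\theta)=\prod_{i\in I}\varphi(w_i\theta)>0$ and $\Psi_I(\theta)=\sum_{i\in I}(1-\cos w_i\theta)$. The measure $d\nu=\Phi\,d\theta/p(0)$ is a probability measure, and $\int\cos(z\theta)\,d\nu=p(z)/p(0)$. By (3) and Jensen's inequality,

$$\sum_{i\in I}\Big(1-\frac{p(w_i)}{p(0)}\Big)=\int\Psi_I\,d\nu\le6\int\ln\frac1\Phi\,d\nu\le6\ln\frac1{p(0)} .$$

Also $\Pr[g=j-1]+\Pr[g=j+1]\ge\Pr[g=j]/4$ for all $j$, so $p(w_i)/p(0)\in[1/8,1]$. On this range $\ln(1/t)\le\frac52(1-t)$. Therefore (5) gives

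$$H(T_I)\le16\ln(1/p_I(0)).\tag{6}$$

It remains to average over $I=D$. Write $\Psi=\Psi_{[K]}$. For $\beta\le1/2$ we have $|1-\beta+\beta e^{\mathrm i\theta}|\le e^{-\beta(1-\cos\theta)/2}$. Fourier inversion thus gives $e^{-L}\le\int e^{-\beta\Psi/2}d\theta$. Consequently, the set $G=\{\theta:\beta\Psi(\theta)\le2(L+1)\}$ has measure

$$|G|\ge e^{-L}-e^{-L-1}\ge e^{-L-1}.$$

By (3), $\varphi(\theta)\ge e^{-(1-\cos\theta)/2}$, so $p_D(0)\ge\int_Ge^{-\Psi_D/2}d\theta$. Applying Jensen's inequality on $G$ and using $\mathbb E_D\Psi_D=2\beta\Psi$, we get

$$\mathbb E_D\ln\frac1{p_D(0)}\le\ln\frac1{|G|}+\frac1{|G|}\int_G\beta\Psi\,d\theta\le3(L+1)\le6L .$$

Together with (6), this proves the lemma. ∎

### 2) Sums of uniform variables

**Lemma 2.** *Let $\lambda\ge1$, and let $R\ge2$ and $n\ge36\lambda$ be integers. Let $V$ be the sum of $n$ independent uniform variables on $\{0,\dots,R-1\}$, and put $a=24\sqrt{\lambda/n}\,/R$. For every set $A$ and either sign,*

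$$\Pr[V\pm1\in A]\le(1+a)\Pr[V\in A]+2e^{-\lambda}.$$

*Proof.* By the symmetry of $V$, it suffices to treat the plus sign. For $-1\le j\le R-1$ put $c(j)=\min(j+1,R-1-j)$. This function is 1-Lipschitz, takes values in $[0,R/2]$, and vanishes at both ends. For $v\in\{0,\dots,R-1\}^n$ put

$$\Lambda(v)=\sum_ic(v_i),\qquad\Lambda'(v)=\sum_ic(v_i-1).$$

Call $v$ *good* if $\Lambda(v)\ge nR/9$ and $\Lambda'(v)-\Lambda(v)\le\sqrt{2n\lambda}$.

Let $U$ be uniform on this box. Then $\mathbb Ec(U_i)=\lfloor R^2/4\rfloor/R\ge2R/9$. The variables $c(U_i-1)-c(U_i)$ are centered and lie in $[-1,1]$. By Hoeffding's inequality, $U$ fails to be good with probability at most $e^{-8n/81}+e^{-\lambda}\le2e^{-\lambda}$.

When $U$ is good, choose a coordinate $i$ with probability $c(U_i)/\Lambda(U)$ and increase it by one. The result $\tilde U$ stays in the box, because $c(R-1)=0$. Suppose that $v$ can be reached in this way from a good point $v^\circ$. By the Lipschitz property,

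$$\Pr[U\text{ good},\ \tilde U=v]\le R^{-n}\sum_{i:v_i\ge1}\frac{c(v_i-1)}{\Lambda(v-e_i)}\le R^{-n}\,\frac{\Lambda'(v^\circ)+1}{\Lambda(v^\circ)-2}.$$

Since $nR/9\ge8$, we have $\Lambda(v^\circ)-2\ge nR/12$. Also $\sqrt{2n\lambda}+3\le2\sqrt{n\lambda}$. The last fraction is therefore at most $1+a$. The coordinates of $\tilde U$ sum to $V+1$, so summing over the points $v$ with coordinate sum in $A$ finishes the proof. ∎

### 3) Integer outcomes

The central step shows that a concentrated integer sum hides one of its terms, even when the sum is released exactly.

**Proposition 1.** *Let $0<\epsilon\le\beta\le1/2$ and $\lambda,L\ge1$. Suppose that $W$ has an atom of mass at least $e^{-L}$, and that*

$$K\ge10^7\,\frac{u^2\lambda L}{\beta\ln(2u)}.\tag{7}$$

*Then, for some $r\in[K]$, the variables $W$ and $W_{[K]\setminus\{r\}}$ are $(\epsilon,3e^{-\lambda})$-close.*

*Proof.* We may assume that no weight is zero. Put $b_0=48L/\beta$. Since $\ln(2u)\le u$, condition (7) implies

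$$K\ge2\cdot10^5\,\frac{u^2\lambda b_0}{\ln(2u)}\ge2\cdot10^5\,u\lambda b_0.\tag{8}$$

*Step 1. Choosing a block size.* Let $B$ be a uniformly random $b$-subset of $[K]$. For $b<K$, let $r$ be uniform outside $B$. Put

$$h(b)=\mathbb EH(T_{D\cap B}),\qquad j_b=\mathbb E\big[H(T_{D\cap B}+\zeta_rw_r)-H(T_{D\cap B})\big].$$

Then $h(0)=0$ and $h(b+1)-h(b)=2\beta j_b$. Lemma 1 gives $\sum_{b<K}j_b\le b_0$.

The difference inside $j_b$ is the Jensen–Shannon divergence between $T_{D\cap B}$ and its translate by $w_r$. By Pinsker's inequality, it is at least half the square of their total variation distance. Define $t(r,B)=d_{\rm TV}(W_B,W_B+w_r)$. Convexity of total variation and Cauchy–Schwarz give

$$\mathbb E\,t(r,B)\le\sqrt{2j_b}.$$

Let $b_1=\lceil12b_0\rceil\le13b_0$. The integers in $[b_1,2ub_1]$ are smaller than $K$ by (8), and their reciprocals sum to at least $\ln(2u)$. One of them therefore satisfies $j_b\le b_0/(b\ln(2u))$. Fix this $b$. Then $b\le26ub_0$, and

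$$\mathbb E\,t(r,B)\le\tau:=\sqrt{\frac{2b_0}{b\ln(2u)}}\le\frac12 .$$

Put $M=\lfloor(K-1)/b\rfloor\ge K/(2b)$. By (8),

$$M\ge144\lambda,\qquad M\ge192^2u^2\lambda\tau^2.\tag{9}$$

Cut a random permutation of $[K]$ into one index, $M$ blocks of size $b$, and a remainder. Averaging shows that there are an index $r$ and disjoint blocks $B_1,\dots,B_M$, none containing $r$, such that

$$\sum_{m=1}^Mt(r,B_m)\le M\tau.\tag{10}$$

*Step 2. Extracting noise from each block.* Put $R=1+\lfloor1/(2\tau)\rfloor$. Then $R\ge2$, $R>1/(2\tau)$ and $(R-1)\tau\le1/2$.

Let $\mu$ be the mass function of $W_{B_m}$, and write $\mu=\int_0^\infty\mathbf 1_{\{\mu>y\}}\,dy$. Each level set splits into maximal arithmetic progressions with difference $w_r$. The number of these progressions, integrated over $y$, equals

$$\sum_z\big(\mu(z)-\mu(z-w_r)\big)_+=t(r,B_m).$$

Cut each progression into pieces of length $R$, leaving at most $R-1$ points unused. This writes $\mu$ as a mixture of uniform laws on progressions of length $R$, plus a remainder of mass at most $(R-1)\,t(r,B_m)$.

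Thus $W_{B_m}$ has the law of $E_m+I_mw_rU_m$. Here $I_m\in\{0,1\}$ satisfies $\Pr[I_m=0]\le(R-1)\,t(r,B_m)$, and $U_m$ is uniform on $\{0,\dots,R-1\}$ and independent of $(E_m,I_m)$. Take these representations independently for the different blocks.

By (10), the count $n=\sum_mI_m$ has mean at least $M/2$. Hoeffding's inequality gives $\Pr[n<M/4]\le e^{-M/8}\le e^{-\lambda}$.

*Step 3. Hiding the record.* Condition on all pairs $(E_m,I_m)$ and on the sampling decisions outside $\{r\}\cup B_1\cup\dots\cup B_M$. Up to a common constant, the two sums to be compared are now $w_r(V+\xi_r)$ and $w_rV$, where $V$ is a sum of $n$ uniform variables.

If $n\ge M/4$, then Lemma 2 applies by (9), with

$$a\le96\,\tau\sqrt{\lambda/M}\le1/(2u).$$

Its two signs give $|\Pr[V+1\in A]-\Pr[V\in A]|\le a\Pr[V\in A]+2e^{-\lambda}$. Multiplying by $\beta$, we obtain

$$\big|\Pr[V+\xi_r\in A]-\Pr[V\in A]\big|\le\tfrac\epsilon2\Pr[V\in A]+e^{-\lambda}.$$

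Since $(1-\epsilon/2)^{-1}\le\min(e^\epsilon,2)$, the two variables are $(\epsilon,2e^{-\lambda})$-close. Removing the conditioning adds at most $e^{-\lambda}$. ∎

### 4) Real outcomes and adaptive queries

Let $K$ be the ceiling of (1). We show that any $K$ records of one cluster include a protected record. This leaves at most $K-1$ exposed records and proves the theorem.

Let $x_1,\dots,x_K$ be their outcomes. Put

$$n=\sum_i\xi_i,\quad s=\sum_i\xi_ix_i,\quad\Gamma=1+2\sum_i|x_i|,\quad y_i=x_i+\Gamma>0,\quad S=\sum_i\xi_iy_i=\Gamma n+s .$$

*Step 1. The adversary tests a union of intervals.* Fix an adversary, its coins, and the sampling decisions of all other records. Its output is then a function of $(n,s)$. Deleting a record $r\in[K]$ does not change this function, and only sets $\xi_r=0$.

For fixed $n$, each answer is either constant or tells whether $s$ lies in an interval. The decision tree has fewer than $2^Q$ query nodes, and hence fewer than $2^{Q+1}$ interval endpoints. The accepted values of $s$ therefore form at most $2^{Q+2}$ intervals, counting points as intervals.

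Different values of $n$ place $S$ in disjoint ranges. So each output of the adversary corresponds to an event $S\in A$, where $A$ is a union of at most

$$J=(K+1)\,2^{Q+2}$$

intervals. It suffices to find one index $r$, not depending on $A$, for which $S$ and $S'=S-\xi_ry_r$ satisfy the two closeness inequalities on every such $A$.

*Step 2. Choosing a scale.* Put $\gamma=\delta/(22J)$, and let $\mathcal S$ be the finite set of subset sums of the $y_i$. We distinguish two cases.

- *Every atom of $S$ has mass less than $\gamma$.* Let $\Delta>0$ be the least length of a closed interval of mass at least $\gamma$. Since $\mathcal S$ is finite, every open interval of length $\Delta$ has mass less than $\gamma$.
- *Some atom has mass at least $\gamma$.* Let $\Delta$ be the least distance between two points of $\mathcal S$. Discard the intervals of $A$ that miss $\mathcal S$. Replace each other interval by $[z-\Delta/2,\,z'+\Delta/2]$, where $z$ and $z'$ are its first and last points in $\mathcal S$. This leaves $A\cap\mathcal S$ unchanged, and no point of $\mathcal S$ is now at distance less than $\Delta/2$ from an endpoint.

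In both cases $\Delta$ does not depend on $A$, and some closed interval of length $\Delta$ has mass at least $\gamma$. Moreover, $S$ is at distance less than $\Delta/2$ from one of the endpoints with probability at most $2J\gamma$. For every $r$, the corresponding probability for $S'$ is at most $4J\gamma$, because $S'$ has the law of $S$ conditioned on $\xi_r=0$.

*Step 3. Rounding.* Put $\eta=\Delta/(2K)$, and let $w_i$ be an integer nearest to $y_i/\eta$. Then $|S-\eta W|\le\Delta/4$ always. The same holds for $S'$ and $W'=W-\xi_rw_r$. Hence

$$|\Pr[S\in A]-\Pr[\eta W\in A]|\le4J\gamma,\qquad|\Pr[S'\in A]-\Pr[\eta W'\in A]|\le4J\gamma.\tag{11}$$

When $S$ lies in the interval of length $\Delta$ and mass at least $\gamma$, the integer $W$ takes at most $3K+1$ values. So $W$ has an atom of mass at least $e^{-L}$, where

$$L=\ln\frac{3K+1}{\gamma}=\ln\frac{22(3K+1)(K+1)2^{Q+2}}{\delta}.$$

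Take $\lambda=\ln(6/\delta)\le4\ell$. Since $\delta\le\epsilon$, we have $K\le2C\ell(Q+\ell)/\delta^2$ for $C\ge e$. Therefore $L\le C'(Q+\ell)\ln C$ for an absolute constant $C'$. As $u^2/\beta=\beta/\epsilon^2$, condition (7) holds once $C\ge4\cdot10^7\,C'\ln C$. We fix such a $C$.

Proposition 1 gives an index $r$, not depending on $A$, for which $W$ and $W'$ are $(\epsilon,\delta/2)$-close. By (11), both closeness inequalities hold for $S$ and $S'$ on $A$, with additive error

$$\delta/2+4J\gamma(1+e^\epsilon)\le\delta/2+11J\gamma=\delta .$$

Averaging over the coins and the sampling decisions fixed in Step 1 shows that $r$ is protected. ∎

*Remark.* In [1], the mean may also be restricted to records from providers other than the one named in the query. Step 1 applies unchanged to $K$ records that share a cluster and a provider. For that variant, (1) therefore bounds the number of exposed records for each cluster and provider.

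## Appendix B. Proof of Theorem 2

We take $\delta_0$ small enough for the estimates below. Put

$$m=\Big\lfloor\frac{\beta\ell}{180\,\epsilon^2}\Big\rfloor,\qquad\mu=\beta m,\qquad T=\max(Q,\ell),\qquad d=\Big\lfloor\frac{T}{20\ln(e(2\mu+1))}\Big\rfloor .$$

Then $m\epsilon\ge1$, $m\ge\beta\ell/(360\epsilon^2)$, $m+1\le\ell/\epsilon^2$ and $\ln(e(2\mu+1))\le2\ln(u\ell)$.

The cluster contains groups $0,\dots,d$ of $m$ records each. The records of group $j$ have outcome $\kappa\beta N(m+1)^j$, where $\kappa>0$ is chosen below. All other records have outcome zero.

Let $Y_j$ count the sampled records of group $j$, and put $s=\sum_j(m+1)^jY_j$. The integer $s$ determines every $Y_j$. As $N\to\infty$, the probability of suppression tends to zero, and the sampled mean minus $\kappa s$ tends to zero in probability. This holds with or without the target.

Fix a target in group $j$, and let $y=\lceil m(1-(1-\beta)e^{-2\epsilon})\rceil\le m$. Let $p_1$ and $p_0$ be the probabilities of $Y_j=y$ with and without the target. Then

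$$\frac{p_0}{p_1}=\frac{m-y}{m(1-\beta)}\le e^{-2\epsilon}.$$

Since $0\le y/m-\beta\le3\epsilon$, the binary relative entropy satisfies

$$\mathrm{KL}(y/m\,\|\,\beta)\le\frac{(3\epsilon)^2}{\beta(1-\beta)}\le\frac{18\epsilon^2}{\beta}.$$

The standard bound $p_1\ge e^{-m\,\mathrm{KL}(y/m\|\beta)}/(m+1)$ and the assumption $\delta\le\epsilon^4$ give

$$p_1-e^\epsilon p_0\ge\frac\epsilon2\,p_1\ge\frac{\epsilon^3\delta^{1/10}}{2\ell}\ge\frac{\delta^{17/20}}{2\ell}.\tag{12}$$

Let $\mathcal Y$ be the set of count vectors of the other $d$ groups whose total is at most $2\mu d$. By Markov's inequality, it has probability at least $1/2$. Its size is at most

$$\binom{\lfloor2\mu d\rfloor+d}{d}\le(e(2\mu+1))^d\le e^{T/20}.$$

These counts are independent of $Y_j$, and their law does not depend on the presence of the target.

*Case 1. $Q<\ell$.* Choose $\kappa=2\sigma$. The query $q=\kappa z$ then tests whether $s=z$, with error probability tending to zero. Some vector of $\mathcal Y$ has probability at least $\delta^{1/20}/2$. With one query, the adversary tests whether this vector occurs together with $Y_j=y$.

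*Case 2. $Q\ge\ell$.* Choose $\kappa=\sigma/(m+1)^{d+1}$, so that $0\le\kappa s<\sigma$. For integers $-1\le z<(m+1)^{d+1}$, the query $q=\kappa(z+\frac12)-\sigma$ tests whether $s\le z$, with error probability tending to zero. The adversary tests whether $Y_j=y$ and the other counts lie in $\mathcal Y$. This event consists of at most $e^{Q/20}$ values of $s$. They split the range of $s$ into at most $2e^{Q/20}+1\le2^Q$ intervals, so binary search decides the event with $Q$ queries.

In both cases, (12) shows that the acceptance probability with the target exceeds $e^\epsilon$ times the acceptance probability without it by at least

$$\frac{\delta^{9/10}}{4\ell}-o(1).$$

For small $\delta_0$ and large $N$, this is greater than $\delta$. All records of the $d+1$ groups are therefore exposed, and their number is

$$m(d+1)\ge\frac{\beta\ell}{360\epsilon^2}\cdot\frac{Q+\ell}{80\ln(u\ell)} .\qquad∎$$

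## Appendix C. Proof of Theorem 3

Given that $n\ge k$ records of the cluster are sampled, their outcomes are $n$ i.i.d. draws from $f$, whether or not the target is present. If $n<k$, all answers for the cluster are False. The whole interaction is thus the same randomized function of $Y\mathbf 1_{Y\ge k}$ in one case and of $Z\mathbf 1_{Z\ge k}$ in the other. Post-processing gives the guarantee $\delta_k(\epsilon)$.

For optimality, choose $P$ points of $(0,\sigma)$ that are linearly independent over $\mathbb Q$. The mean of $n$ distinct points determines $n$, since it has exactly $n$ nonzero rational coefficients. Let $f$ choose one of the points uniformly and add a small uniform perturbation. For a small enough perturbation, the means arising from distinct points lie, for different $n\le N$, in disjoint finite unions of closed intervals inside $(0,\sigma)$.

The query $q=3\sigma$ detects suppression. For $t\in(0,\sigma)$, the query $q=t-\sigma$ tests whether the mean is at most $t$. Finitely many queries therefore recover the censored sample size, unless two records use the same point. That event has probability at most $N^2/P$. Any valid $\delta$ is thus at least $\delta_k(\epsilon)-(1+e^\epsilon)N^2/P$, and we let $P\to\infty$.

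For (i) and (ii), post-processing allows us to compare $Y$ and $Z$ directly. For $0\le y\le N$,

$$\frac{\Pr[Z=y]}{\Pr[Y=y]}=\frac{N-y}{N(1-\beta)}=1-\frac{y-\beta N}{N(1-\beta)}.\tag{13}$$

*Part (i).* Put $t=\sqrt{2N\beta(1-\beta)\ell}+2\ell/3$, so that $a=(t+1)/(N(1-\beta))$. Bernstein's inequality gives

$$\Pr[Y>\beta N+t]\le\delta,\qquad\Pr[Z<\beta N-t-1]\le\delta .$$

The ratio (13) is at least $1-a$ for $y\le\beta N+t$. It is at most $1+a\le(1-a)^{-1}$ for $y\ge\beta N-t-1$. These bounds give the two closeness inequalities.

*Part (ii).* For $y<N$, the ratio (13) lies between $1/(N(1-\beta))$ and $1/(1-\beta)\le N(1-\beta)$. The remaining value $y=N$ has probability $\beta^N$ under $Y$ and zero under $Z$. This proves the first inequality. For the second,

$$\begin{aligned}\Pr[Y\ge k]\Pr[Z<k]+\Pr[Y<k]\Pr[Z\ge k]&\ge\Pr[Y\ge k]-\Pr[Z\ge k]\\&=\beta\Pr[Z=k-1]\ge\beta^N,\end{aligned}$$

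where the last step uses $\beta\le1/2$ and $1\le k\le N$. ∎
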